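# Weight Sharing Costs One Derivative per Layer: The Smoothness Threshold for Transition to Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how smooth the activation must be for a wide convolutional network to transition to linearity when each filter may be shared polynomially many times. At depth $L\ge3$, the threshold on the Hölder scale is $L-1$ for the network function, $L$ for its gradient, and $L+1$ for its Hessian. Above the threshold, the deviation from linearity vanishes in every ball of fixed radius as the number of channels $m$ grows. Below it, for every $A$, the deviation can exceed $m^A$ within distance $m^{-A}$ of a typical initialization. ReLU networks fail in this way from depth four on.

## 1 Introduction

Near a random initialization, a wide neural network is close to a linear function of its weights. This was observed as constancy of the tangent kernel [8], and was later traced to the smallness of the Hessian and named *transition to linearity* [9]. Zhu, Liu and Belkin [15] extended it to networks on arbitrary directed acyclic graphs. They allow in-degrees to differ by polynomial factors, and they ask only for Lipschitz first and second derivatives of the activation, whatever the depth. Their extension to shared weights [15, Appendix E], however, requires each weight to be shared a bounded number of times.

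Other analyses of convolutional networks have a similar restriction. The number of spatial positions is held fixed in [9], and the number of channels exceeds a polynomial in the number of positions in [1, 7]. The sharper Hessian bounds of [2] concern fully connected networks. It is natural to expect that sharing, like in-degree, could be allowed to grow polynomially.

We show that this is false, and we identify the additional hypothesis that makes it true: each layer costs one derivative of the activation. Our examples are convolutional networks with non-overlapping windows, an architecture studied for instance in [3]. They have a linear output neuron, bounded inputs, and a number of channels tending to infinity.

The known obstructions to linearity, namely bottleneck layers and non-linear outputs [9], are already visible in the Hessian at initialization. Ours is not. In our twice differentiable examples that Hessian is $\tilde O(1/\sqrt m)$, and the failure occurs at exceptional points very close to the initialization. To find them, we use a measure-preserving flow that lets a tiny change of the weights imitate a very large one. The matching upper bound must exclude such points in a space of arbitrary polynomial dimension. For this we combine the classical dyadic approximation of Hölder functions with the Gaussian change of measure familiar from PAC-Bayesian analysis [5].

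Smoothness of the activation is known to matter for size-independent sample complexity [11, 13]. Those results concern a different quantity and do not exhibit a threshold that moves with depth.

**Summary of contributions.** For networks of polynomial size, we prove matching lower and upper bounds on the smoothness needed to control the function, its gradient and its Hessian in a ball (Theorems 3.2 and 3.3). We also show that the lower bound applies to ReLU and ELU (Theorem 3.5) and, with linear upper layers, to every Lipschitz activation that is not infinitely differentiable (Theorem 3.6).

### 1.1 Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|Z\|_p=(\mathbb E\|Z\|^p)^{1/p}$. The closed Euclidean ball is $\mathsf B(\mathbf w,R)$, and $[n]=\{1,\dots,n\}$. The letter $g$ is a standard normal variable. Limits are taken as $m\to\infty$, and $o_P(1)$ is a term tending to zero in probability. Constants $C$ do not depend on $m$.

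## 2 Neural networks with shared weights

**Definition 2.1 (Convolutional network).** Layer $\ell\in[L]$ has $m_\ell$ channels and a finite set $\mathcal P_\ell$ of positions. Here $m_1=\dots=m_{L-1}=m$ and $m_L=|\mathcal P_L|=1$. Each $\alpha\in\mathcal P_1$ carries an input patch $x_\alpha\in\mathbb R^d$. For $\ell\ge2$, each $\alpha\in\mathcal P_\ell$ has a window $\alpha_1,\dots,\alpha_{K_\ell}\in\mathcal P_{\ell-1}$. The neurons are

$$
z^{(1)}_{c,\alpha}=\frac{\langle \mathbf w^{(1)}_c,x_\alpha\rangle}{\sqrt d},\qquad
h^{(\ell)}_{c,\alpha}=\sigma\big(z^{(\ell)}_{c,\alpha}\big),\qquad
z^{(\ell)}_{c,\alpha}=\frac1{\sqrt{mK_\ell}}\sum_{c'\in[m],\,j\in[K_\ell]}w^{(\ell)}_{c,c',j}\,h^{(\ell-1)}_{c',\alpha_j}.
$$

The output is $f(\mathbf w)=z^{(L)}$. The initialization $\mathbf w_0$ is a standard Gaussian vector.

This is an instance of the shared-weight model of [15]. It allows any stride, dilation and spatial dimension.

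**Definition 2.2 (Polynomial family).** A sequence of such networks and inputs, indexed by $m$, is a *polynomial family* if $L$ and $\sigma$ are fixed, $\max_\alpha\|x_\alpha\|_\infty=O(1)$, and the total number of neurons and weights is $m^{O(1)}$.

**Definition 2.3 (Smoothness).** Let $s>1$ and $n=\lceil s\rceil-1$. We write $\sigma\in\mathcal C^s$ if $\sigma',\dots,\sigma^{(n)}$ are bounded and $\sigma^{(n)}$ is Hölder with exponent $s-n$. We put $\mathcal C^\infty=\bigcap_s\mathcal C^s$.

Every $\sigma\in\mathcal C^3$ satisfies the assumption of [15]. The class $\mathcal C^\infty$ contains tanh, softplus and GELU.

## 3 The smoothness threshold for transition to linearity

Let $f_{\rm lin}$ be the first-order Taylor polynomial of $f$ at $\mathbf w_0$. If $\sigma$ is only Lipschitz, we compute it by the chain rule with any bounded version of $\sigma'$. For $\nu\in\{0,1,2\}$, define

$$
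\mathcal E_\nu(R)=\sup_{\mathbf w\in\mathsf B(\mathbf w_0,R)}\big\|\nabla^\nu(f-f_{\rm lin})(\mathbf w)\big\|.
$$

Thus $\mathcal E_0$ is the linearization error, $\mathcal E_1$ controls the change of the tangent kernel, and $\mathcal E_2$ is the largest Hessian norm in the ball.

**Definition 3.1.** We say that $\mathcal E_\nu$ *explodes* for $\sigma$ at depth $L$ if, for every $A>0$, some polynomial family with this activation and depth satisfies

$$
\mathbb P\big(\mathcal E_\nu(m^{-A})\ge m^A\big)\to1 .
$$

**Theorem 3.2 (Below the threshold).** Let $L\ge3$, $\nu\in\{0,1,2\}$ and $1<s<L-1+\nu$. There is a strictly increasing $\sigma\in\mathcal C^s$ for which $\mathcal E_\nu$ explodes at depth $L$.

**Theorem 3.3 (Above the threshold).** Let $L\ge3$, $\nu\in\{0,1,2\}$ and $\sigma\in\mathcal C^s$, where $\delta:=s-(L-1+\nu)>0$. Fix a polynomial family and $R,A,\varepsilon>0$. For all large $m$, with probability at least $1-m^{-A}$,

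$$
\mathcal E_\nu(R)\le m^{-\frac{\delta}{2(\delta+2L)}+\varepsilon}.
$$

In particular, if $\sigma\in\mathcal C^\infty$, the bound $m^{-1/2+\varepsilon}$ holds at every fixed depth.

For smooth activations we therefore recover the exponent of [15] with polynomial sharing. Under the smoothness assumed in [15], Theorem 3.2 with $s=3$ gives the opposite conclusion.

**Corollary 3.4.** With activations in $\mathcal C^3$, the Hessian can explode at depth $3$, the gradient at depth $4$, and the linearization error at depth $5$.

In these examples, all neurons above the first layer have the same in-degree. Bounded sharing is the only hypothesis of [15] that fails. The Hessian at $\mathbf w_0$ itself is still $\tilde O(1/\sqrt m)$, by Lemma E.2(c).

The lower bound also applies to activations used in practice.

**Theorem 3.5 (Activations with a kink).** Let $r\ge1$, and let $\sigma$ be nondecreasing and $r-1$ times continuously differentiable. Suppose that $\sigma$ is smooth on each of $(-\infty,0]$ and $[0,\infty)$, with bounded derivatives of every positive order, and that $\sigma^{(r)}$ jumps at $0$. Then $\mathcal E_0$ explodes at every depth $L\ge r+3$. This covers ReLU and leaky ReLU for $L\ge4$, and ELU for $L\ge5$.

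**Theorem 3.6 (Every non-smooth activation).** Let $\sigma$ be Lipschitz and not infinitely differentiable. Use $\sigma$ in the first layer and the identity in the other hidden layers. At every sufficiently large depth, $\mathcal E_0$ explodes along a subsequence of widths.

### 3.1 Proof sketch of Theorems 3.2 and 3.3

We choose the input so that a first-layer pre-activation is a sum of independent Gaussians, with one summand $u_{\ell,j}$ selected by the window index $j$ in each later layer $\ell$. An activation of smoothness $s$ can contain a frequency $\xi$ with amplitude $\xi^{-s}$. This component factors as $\prod_\ell e^{i\xi u_{\ell,j_\ell}}$.

Adding a multiple of $\cos(\xi u_{\ell,j})$ to the filters of layer $\ell$ amplifies this component. Because the filter is shared, it does so at all positions at once. A gain of $a$ requires a weight change of norm up to $a\sqrt m$, which is far outside the ball. However, the change oscillates rapidly in the first-layer weights. As a result, the modified weights lie within about $a\sqrt m/\xi$ of another standard Gaussian vector.

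Each of the $L-1$ upper layers can therefore gain almost $\xi$ at negligible cost. When $\xi$ is a large power of $m$, the $\nu$-th derivative of the output reaches almost $\xi^{L-1+\nu-s}$.

For the upper bound, let $f_\lambda$ be the network whose activation is smoothed at scale $1/\lambda$. At a Gaussian point, $f_{2\lambda}-f_\lambda$ has $L^p$ norm $O(p^{(L-1)/2}\lambda^{-s})$. We show that its supremum over the ball is controlled by the moment of order $p\approx\lambda^2$. Each derivative costs another factor $\lambda$. The resulting terms $\lambda^{L-1+\nu-s}$ are summable over dyadic $\lambda$ exactly above the threshold.

Complete proofs are in Appendices A–E.

## 4 Relation to optimization

The convergence theory of [10] uses control of the tangent kernel and of the smoothness of the loss throughout a ball. Fix a finite number of inputs. If $s>L$, Theorem 3.3 and Lemma E.2(b) show that the kernel matrix changes by $o_P(1)$ over any ball of fixed radius. A positive lower bound on its least eigenvalue at initialization then extends to the ball, and so does the PL$^*$ condition for the square loss. For this conclusion, the number of channels may be an arbitrarily small power of the network size.

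For ReLU at depth four, no corresponding statement about linearity is possible. The square loss can exceed any prescribed power of $m$ in a vanishing ball. Some polynomial requirement on the number of channels, of the kind made in [1, 7], is thus unavoidable for linearizing such networks over a whole ball. Our results do not assert that gradient descent visits the exceptional points.

## 5 Discussion and future directions

With bounded sharing, [15] uses a single smoothness assumption for all depths. With polynomial sharing, no finite degree of smoothness serves all depths, and the required degree grows by exactly one per layer.

We have not settled the endpoint $s=L-1+\nu$. Our examples also use a designed input, and filters whose length and stride are a large power of $m$. It remains to find the least amount of sharing that causes failure, and to decide what happens with short filters or unit stride.

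## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106.

[3] F. Cagnetta, A. Favero, M. Wyart. What can be learnt with wide convolutional neural networks? arXiv:2208.01003.

[4] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

[5] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

[6] S. Chevet. Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. Séminaire sur la géométrie des espaces de Banach, 1977–78.

[7] S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.

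[8] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[9] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

[10] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. Appl. Comput. Harmon. Anal. 59, 2022.

[11] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.

[12] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 2015.

[13] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] L. Zhu, C. Liu, M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. NeurIPS, 2022. arXiv:2205.11786.

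# Appendix

**Smoothed activations.** Given $s$, fix a smooth function $\rho$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $\lambda\ge1$, let $\sigma_\lambda=\sigma*\lambda\rho(\lambda\,\cdot)$. If $\sigma$ is Lipschitz, then

$$
\|\sigma-\sigma_\lambda\|_\infty\le C/\lambda,\qquad \|\sigma_\lambda^{(j)}\|_\infty\le C_j\lambda^{j-1}\quad(j\ge1).\tag{1}
$$

If $\sigma\in\mathcal C^s$, Taylor's formula gives

$$
\|\sigma^{(j)}-\sigma^{(j)}_\lambda\|_\infty\le C\lambda^{j-s}\quad(0\le j<s).\tag{2}
$$

We write $z_\lambda,h_\lambda,f_\lambda$ for the network with activation $\sigma_\lambda$ and the same weights.

**Passing through a layer.** Let $g_1,\dots,g_n$ be independent standard normals, independent of the random vectors $\zeta_1,\dots,\zeta_n$. Conditioning on the $\zeta_j$ and using Minkowski's inequality gives

$$
\Big\|n^{-1/2}\sum_jg_j\zeta_j\Big\|_p\le C\sqrt p\,\max_j\|\zeta_j\|_p\qquad(p\ge2).\tag{3}
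$$

Hence, for Lipschitz $\sigma$ and Gaussian weights, all neurons and their gradients have bounded moments of every order.

## A Examples of rough activations

For a frequency $\xi$, put $\Gamma_v(y)=\mathbb E\big[e^{i\xi\sqrt v g}\sigma(y+\sqrt v g)\big]$. Let $k=L-1\ge2$.

**Definition A.1.** A Lipschitz, nondecreasing, nonconstant $\sigma$ is *$s$-rough* if the following two conditions hold.

- **(R1)** As $\xi\to\infty$ through powers of two, $|\Gamma_1(y)|\le C(1+|y|)\xi^{-s}$ for all $y$. Also, $\xi^se^{i\xi y}\Gamma_k(y)$ converges locally uniformly to a continuous function $\omega(y)$ with no zeros.
- **(R2)** For every $q_0>0$, we have $\|(\sigma-\sigma_\lambda)(\sqrt q g)\|_2\le C_{q_0}\lambda^{1/2-s}$ for all $q\ge q_0$ and $\lambda\ge1$.

**Proposition A.2.** Let $\nu\in\{0,1,2\}$, and let $\sigma$ be $s$-rough with $1<s-\nu<k$. If $\nu\ge1$, assume also that $\sigma\in\mathcal C^s$. Then $\mathcal E_\nu$ explodes at depth $L$.

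The proof is in Appendix B.

**Proof of Theorem 3.2.** The classes $\mathcal C^s$ decrease with $s$, so we may assume $k-1<s-\nu<k$. Then $s$ is not an integer, and the Weierstrass-type function

$$
\sigma(z)=z+\kappa\sum_{n\ge1}2^{-ns}\cos(2^nz)
$$

belongs to $\mathcal C^s$. It is strictly increasing for small $\kappa>0$. Condition (R2) follows from (2).

If $\xi\ge2$ is a power of two and $v\in\{1,k\}$, termwise integration gives

$$
\Gamma_v(y)=\tfrac\kappa2\,\xi^{-s}e^{-i\xi y}+O\big((1+|y|)e^{-\xi^2/8}\big).
$$

This proves (R1), and Proposition A.2 applies. ∎

**Proof of Theorem 3.5.** Let $\kappa\ne0$ be the jump of $\sigma^{(r)}$, and let $\phi_v$ be the $\mathcal N(0,v)$ density. Integrating by parts $r+2$ times on each half-line gives

$$
e^{i\xi y}\Gamma_v(y)=\int e^{i\xi z}\sigma(z)\phi_v(z-y)\,dz=(i/\xi)^{r+1}\kappa\,\phi_v(y)+O\big((1+|y|)\xi^{-r-2}\big).
$$

So (R1) holds with $s=r+1$. Moreover, $|\sigma-\sigma_\lambda|$ is $O(\lambda^{-r})$ on $[-1/\lambda,1/\lambda]$ and $O(\lambda^{-r-1})$ elsewhere, which gives (R2). Proposition A.2 applies with $\nu=0$ whenever $r+1<L-1$. ∎

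## B Proof of Proposition A.2

**The network.** Let $K_\ell=K$ and $\mathcal P_\ell=[K]^{L-\ell}$, with elements written $(j_{\ell+1},\dots,j_L)$. The window of $\alpha$ consists of the positions $\alpha_j=(j,\alpha)$, $j\in[K]$. This is a one-dimensional convolution whose stride equals its filter length.

Let $d$ be the least power of two exceeding $kK$. Choose distinct rows $e_0$ and $e_{\ell,j}$, for $2\le\ell\le L$ and $j\in[K]$, of a $d\times d$ Hadamard matrix. The input is the concatenation of the patches

$$
x_{(j_2,\dots,j_L)}=e_0+\sum_{\ell=2}^Le_{\ell,j_\ell}.
$$

Its entries are bounded by $L$, and

$$
z^{(1)}_{c,(j_2,\dots,j_L)}=u_{c,0}+\sum_{\ell=2}^Lu_{c,\ell,j_\ell}.
$$

Here $u_{c,0}=\langle\mathbf w_c^{(1)},e_0\rangle/\sqrt d$ and $u_{c,\ell,j}=\langle\mathbf w_c^{(1)},e_{\ell,j}\rangle/\sqrt d$ are orthonormal coordinates of $\mathbf w$.

**The modified weights.** Given gains $a_2,\dots,a_L$, a frequency $\xi$ and a phase $\varphi$, put

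$$
\chi_{\ell,j}=\cos(\xi u_{1,\ell,j}+\varphi).
$$

Let $T(\mathbf w)$ be obtained from $\mathbf w$ by adding $a_\ell\chi_{\ell,j}/\sqrt{mK}$ to every weight $w^{(\ell)}_{c,c',j}$ with $\ell\ge2$. In this appendix $\varphi=0$.

**Parameters.** Fix $A>0$. Choose

$$
\max\{\tfrac12,\tfrac{s-\nu}k\}<b_2<1,\qquad b_3=\dots=b_L=\frac{s-\nu-b_2}{k-1}\in(0,b_2).
$$

Take $M$ with $M(1-b_2)\ge2A+4$ and $M(b_2-\frac12)\ge2$. Let $\xi$ be the least power of two that is at least $m^M$. Set

$$
K=\xi^{2L+6},\qquad a_\ell=\xi^{b_\ell}\ \ (\ell<L),\qquad a_L=m^{A+2}\xi^{b_L},\qquad \tau_\ell=\frac{a_2\cdots a_\ell}{m\,\xi^{s}}.
$$

This defines a polynomial family. Every $a_\ell$ tends to infinity, and

$$
\tau_2\le\dots\le\tau_{L-1}\to0,\qquad \tau_L=m^{A+1}\xi^{-\nu},\qquad K^{-1/2}=o(\xi^{-s}/m).
$$

By Lemma E.1, we can couple $\mathbf w_0$ with another standard Gaussian vector $\mathbf w$ so that

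$$
\|T(\mathbf w)-\mathbf w_0\|_2=O(m^{-A-1}).\tag{4}
$$

Below, $z,h$ denote the neurons at $\mathbf w$, and $\tilde z,\tilde h$ those at $T(\mathbf w)$. We write $\bar h^{(\ell)}_\alpha=\frac1m\sum_ch^{(\ell)}_{c,\alpha}$. By symmetry, all estimates are uniform over positions.

### Step 1: the unmodified network has little content at frequency $\xi$

Given the earlier layers, the variables $z^{(\ell)}_{c,\alpha}$, $c\in[m]$, are independent $\mathcal N(0,Q^{(\ell)}_\alpha)$. Here $Q^{(1)}_\alpha=L$, and for $\ell\ge2$, $Q^{(\ell)}_\alpha$ is the mean square of the activations in the window.

Let $V(q)=\mathbb E\,\sigma(\sqrt qg)^2$, $q_1=L$ and $q_{\ell+1}=V(q_\ell)>0$. Since $\sigma$ is Lipschitz, $|V(q)-V(q_\ell)|\le C|q-q_\ell|$ for all $q\ge0$. Apply the Marcinkiewicz–Zygmund inequality conditionally to each channel average. Induction on $\ell$ gives

$$
\|Q^{(\ell)}_\alpha-q_\ell\|_p\le C_p\,m^{-1/2}\qquad\text{for every }p.\tag{5}
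$$

For $2\le\ell\le L-1$ and $\alpha\in\mathcal P_{\ell+1}$, we claim that

$$
J^{(\ell)}_\alpha:=\frac1K\sum_j\chi_{\ell+1,j}\,\bar h^{(\ell)}_{\alpha_j}\qquad\text{satisfies}\qquad\|J^{(\ell)}_\alpha\|_2=o(\tau_2).\tag{6}
$$

The choice of $M$ gives $\tau_2\ge\xi^{1/2-s}\,\xi^{(b_2-1/2)/2}$. We can therefore take $\lambda=\xi^{1-\varepsilon}$, with $\varepsilon>0$ so small that $\lambda^{1/2-s}=o(\tau_2)$.

By (5), the event $Q^{(\ell)}_\alpha<q_\ell/2$ has probability smaller than any power of $1/\xi$. On this event we use (1), and off it we use (R2). Each hidden neuron then satisfies

$$
\|h-h_\lambda\|_2\le C\lambda^{1/2-s}+C\|z-z_\lambda\|_2 .
$$

Induction with (3) gives $\|h-h_\lambda\|_2=o(\tau_2)$. It thus suffices to prove (6) with $h_\lambda$ in place of $h$.

Condition on everything except $(u_{c,\ell+1,j})_{c,j}$. The $K$ summands become independent, so their average is within $O(K^{-1/2})$ in $L^2$ of its conditional mean.

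To bound that mean, let $u=u_{1,\ell+1,j}$. Faà di Bruno's formula, (1), (3) and Hölder's inequality give, by induction on the layer,

$$
\|\partial_u^rz_\lambda\|_p+\|\partial_u^rh_\lambda\|_p\le C_{r,p}\lambda^{r-1}\qquad(r\ge1).\tag{7}
$$

Indeed, a term $\sigma_\lambda^{(n)}(z_\lambda)\prod_{t=1}^n\partial_u^{r_t}z_\lambda$ with $\sum_tr_t=r$ has norm $O(\lambda^{n-1}\lambda^{r-n})$.

Integrating by parts $r$ times in $u$ now gives

$$
\big\|\mathbb E_u[\cos(\xi u)\,\bar h^{(\ell)}_{\lambda,\alpha_j}]\big\|_2\le C_r(\lambda/\xi)^r .
$$

For large $r$ this is $o(\tau_2)$. Averaging over the remaining variables $u_{c,\ell+1,j}$ cannot increase the norm. This proves (6).

### Step 2: the amplified signal

Let $\beta_\ell=\mathbb E\,\sigma'(\sqrt{q_\ell}g)$. It is positive because $\sigma$ is nondecreasing and nonconstant. Define

$$
S^{(2)}_\alpha=\frac{a_2}K\sum_j\chi_{2,j}\bar h^{(1)}_{\alpha_j},\qquad
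S^{(\ell+1)}_\alpha=\frac{a_{\ell+1}\beta_\ell}K\sum_j\chi_{\ell+1,j}S^{(\ell)}_{\alpha_j}.
$$

These quantities depend only on the first-layer weights.

Given everything except $(u_{c,2,j})_{c,j}$, the summands of $S^{(2)}_\alpha$ are independent. Channel $1$ contributes $\frac1m\operatorname{Re}\Gamma_1(y')$ to their conditional mean, where $y'\sim\mathcal N(0,k)$. The contribution of every other channel carries the factor $\mathbb E\chi_{2,j}=e^{-\xi^2/2}$. Hence (R1) gives

$$
\|S^{(2)}_\alpha\|_4\le Ca_2\big(\xi^{-s}/m+K^{-1/2}+e^{-\xi^2/2}\big)=O(\tau_2).
$$

By the triangle inequality,

$$
\|S^{(\ell)}_\alpha\|_4=O(\tau_\ell)\qquad(2\le\ell\le L).\tag{8}
$$

At the output, $S^{(L)}=a_2\cdots a_L\,\beta_2\cdots\beta_{L-1}\,U$, where

$$
U=K^{-k}\sum_{j_2,\dots,j_L}\chi_{2,j_2}\cdots\chi_{L,j_L}\,\bar h^{(1)}_{(j_2,\dots,j_L)}.
$$

Given $(u_{c,0})_c$, two terms of this sum are independent unless they agree in some index $j_\ell$. So $U$ is within $O(K^{-1/2})$ in $L^2$ of its conditional mean.

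In that mean, the channels $c\ne1$ again contribute $O(e^{-\xi^2/2})$ in $L^2$. For channel $1$, expand the product of cosines into exponentials indexed by sign vectors in $\{\pm1\}^k$. The activation depends on the $k$ Gaussians only through their sum. A nonconstant sign vector has a component of squared length at least $2$ orthogonal to $(1,\dots,1)$, so its term carries a factor of at most $e^{-\xi^2}$. The two constant sign vectors give

$$
2^{1-k}m^{-1}\operatorname{Re}\Gamma_k(y),\qquad y:=u_{1,0}.
$$

With $\beta=2^{1-k}\beta_2\cdots\beta_{L-1}>0$, condition (R1) yields

$$
S^{(L)}=\tau_L\big[\beta\operatorname{Re}\big(\omega(y)e^{-i\xi y}\big)+o_P(1)\big].\tag{9}
$$

### Step 3: the modified network carries the signal

We show by induction that

$$
\big\|\tilde z^{(\ell)}_{c,\alpha}-z^{(\ell)}_{c,\alpha}-S^{(\ell)}_\alpha\big\|_2=o(\tau_\ell)\qquad(2\le\ell\le L).\tag{10}
$$

For $\ell=2$ the left side is zero. Suppose (10) holds for some $\ell<L$. Since $\sigma$ is Lipschitz, we have in $L^2$

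$$
\frac1m\sum_c\tilde h^{(\ell)}_{c,\alpha}=\bar h^{(\ell)}_\alpha+B_\alpha S^{(\ell)}_\alpha+o(\tau_\ell),\qquad
B_\alpha=\frac1m\sum_c\int_0^1\sigma'\big(z^{(\ell)}_{c,\alpha}+tS^{(\ell)}_\alpha\big)\,dt .
$$

Given the earlier layers, $S^{(\ell)}_\alpha$ is fixed and $B_\alpha$ is an average of $m$ bounded independent variables. The map $(q,t)\mapsto\mathbb E\,\sigma'(\sqrt qg+t)$ is continuous for $q>0$. By (5) and (8), $Q^{(\ell)}_\alpha\to q_\ell$ and $S^{(\ell)}_\alpha\to0$ in probability. Therefore $B_\alpha\to\beta_\ell$ in probability, and also in $L^4$ because it is bounded. By (8) and Hölder's inequality, we may replace $B_\alpha$ by $\beta_\ell$ in the last display.

The definition of $T$ gives the identity

$$
\tilde z^{(\ell+1)}_{c,\alpha}-z^{(\ell+1)}_{c,\alpha}
=\frac1{\sqrt{mK}}\sum_{c',j}w^{(\ell+1)}_{c,c',j}\big(\tilde h^{(\ell)}_{c',\alpha_j}-h^{(\ell)}_{c',\alpha_j}\big)
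+\frac{a_{\ell+1}}K\sum_j\chi_{\ell+1,j}\,\frac1m\sum_{c'}\tilde h^{(\ell)}_{c',\alpha_j}.
$$

Neither $\tilde h^{(\ell)}$ nor $h^{(\ell)}$ depends on $\mathbf w^{(\ell+1)}$. By (3), the first term has $L^2$ norm $O(\tau_\ell)=o(\tau_{\ell+1})$. The second term equals

$$
a_{\ell+1}J^{(\ell)}_\alpha+S^{(\ell+1)}_\alpha+o(\tau_{\ell+1})
$$

in $L^2$. By (6), $\|a_{\ell+1}J^{(\ell)}_\alpha\|_2=o(\tau_{\ell+1})$. This proves (10).

Combining (9) and (10), we obtain

$$
f(T(\mathbf w))-f(\mathbf w)=\tau_L\big[\beta\operatorname{Re}\big(\omega(y)e^{-i\xi y}\big)+o_P(1)\big].\tag{11}
$$

### Step 4: derivatives

Let $\mathbf e$ be the unit vector of the coordinate $y=u_{1,0}$, and let $\eta=\pi/\xi$. Note that $T(\mathbf w+t\mathbf e)=T(\mathbf w)+t\mathbf e$. For $n\le2$, the laws of $\mathbf w+n\eta\mathbf e$ and $\mathbf w$ are at total variation distance $O(\eta)$. Thus (11) also holds at these shifted points. Each shift reverses the sign of $e^{-i\xi y}$.

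Let $D$ be the forward difference with step $\eta\mathbf e$. Then

$$
(D^\nu f)(T(\mathbf w))=(D^\nu f)(\mathbf w)+\tau_L\big[(-2)^\nu\beta\operatorname{Re}\big(\omega(y)e^{-i\xi y}\big)+o_P(1)\big].
$$

The derivatives of $\sigma$ of orders $1,\dots,\nu$ are bounded. The induction used for (7) therefore gives $\|\partial_y^\nu f(\mathbf w+t\mathbf e)\|_2=O(1)$ for bounded $t$. Consequently $\|(D^\nu f)(\mathbf w)\|_2=O(\xi^{-\nu})=o(\tau_L)$.

By the Riemann–Lebesgue lemma, $(y,\ \xi y\bmod2\pi)$ converges in law to a standard normal and an independent uniform angle. Since $\omega$ has no zeros, the bracket has a limit law with no atom at $0$. Hence $|(D^\nu f)(T(\mathbf w))|\ge\tau_L/\sqrt m$ with probability tending to one.

By the mean value theorem, some $\mathbf w'$ within $2\eta$ of $T(\mathbf w)$ then satisfies

$$
\|\nabla^\nu f(\mathbf w')\|\ge\eta^{-\nu}\tau_L/\sqrt m=\pi^{-\nu}m^{A+1/2}.
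$$

By (4), $\mathbf w'\in\mathsf B(\mathbf w_0,m^{-A})$ with probability tending to one. Finally, $f(\mathbf w_0)$ and $\nabla f(\mathbf w_0)$ have bounded moments, so $\nabla^\nu f_{\rm lin}$ is bounded in probability on that ball. ∎

## C Proof of Theorem 3.6

The function $\sigma\phi_1$ is not infinitely differentiable. So its Fourier transform $\hat\sigma(\zeta)=\mathbb E[e^{i\zeta g}\sigma(g)]$ does not decay faster than every power. Choose $s>0$ and $\zeta_n\to\infty$ with $|\hat\sigma(\zeta_n)|\ge\zeta_n^{-s}$. Let $k=L-1\ge\max\{2,4s\}$.

Use the network of Appendix B with the patches $k^{-1/2}\sum_\ell e_{\ell,j_\ell}$, and set

$$
\xi=\zeta_n/\sqrt k,\qquad m=\lfloor\xi^{1/(2A+4)}\rfloor,\qquad K=\lceil\xi^{2L+6}\rceil,\qquad a_2=\dots=a_L=\sqrt\xi .
$$

Choose $\varphi$ so that $e^{ik\varphi}\hat\sigma(\zeta_n)>0$. Lemma E.1 again gives (4). The computation of $U$ in Step 2 now gives

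$$
\big\|U-2^{1-k}m^{-1}|\hat\sigma(\zeta_n)|\big\|_2=O\big(K^{-1/2}+e^{-\xi^2/2}\big)=o(\xi^{-s}/m).
$$

Condition on the first layer. Then $f(T(\mathbf w))$ is a polynomial $P$ of degree at most $k$ in the remaining Gaussian weights, and it is affine in the weights of each layer. Its mean is therefore $\xi^{k/2}U$. With probability tending to one, this mean is at least $C^{-1}\xi^{k/2-s}/m\ge C^{-1}m^{A+1}$.

The Carbery–Wright inequality [4] states that a polynomial of degree at most $k$ in Gaussian variables satisfies $\mathbb P(|P|\le t\|P\|_2)\le Ck\,t^{1/k}$. Take $t=m^{-1/2}$ and use $\|P\|_2\ge|\mathbb EP|$. We get $|f(T(\mathbf w))|\ge C^{-1}m^{A+1/2}$ with probability tending to one. The conclusion follows from (4), as at the end of Step 4. ∎

## D Proof of Theorem 3.3

Write $Z\prec B$ if $\|Z\|_p\le C_{p,\varepsilon}m^\varepsilon B$ for all $p\ge2$ and $\varepsilon>0$. Such bounds are understood to be uniform over neurons, and over powers of two $\lambda$ in a range $1\le\lambda\le m^{O(1)}$.

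Let $X,Y$ be independent standard Gaussian weight vectors. For a smooth scalar- or matrix-valued function $F$ of the weights, put

$$
[F]_r=\sup_{\|\Delta\|\le R}\big\|\partial_t^rF(vX+tY+\Delta)\big\|.
$$

Bounds on $[F]_r$ are required to hold uniformly for $(v,t)$ in each bounded set. Their constants may depend on that set and on $r$.

Call $F$ *tame* if $[F]_r\prec m^{C_0}\lambda^r$ for all $r\ge0$, with $C_0$ independent of $r$. Each weight is tame. By the Leibniz rule and Hölder's inequality, tameness is preserved by products of boundedly many factors. It is also preserved by sums of polynomially many uniformly tame terms.

**Lemma D.1.** Let $\sigma\in\mathcal C^s$ with $s>L-1$. For $\ell\le L-1$,

$$
[z^{(\ell)}_\lambda]_0\prec1,\qquad[z^{(\ell)}_\lambda]_r\prec\lambda^{r-1}\quad(r\ge1).\tag{12}
$$

For $2\le\ell\le L$,

$$
[z^{(\ell)}_{2\lambda}-z^{(\ell)}_\lambda]_r\prec\lambda^{\ell-1+r-s}\quad(r\ge0).\tag{13}
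$$

Moreover, $\sigma_\lambda^{(j)}(z^{(\ell)}_\lambda)$ is tame for $0\le j\le2$ and $\ell\le L-1$.

*Proof.* The first layer is linear in the weights, so (12) holds for $\ell=1$.

Suppose (12) holds in layer $\ell-1$. By (1) and Faà di Bruno's formula, $[\sigma_\lambda^{(j)}(z_\lambda^{(\ell-1)})]_r\prec\lambda^{r+1}$ for $j\le2$ and $r\ge0$. These functions are therefore tame. Hence so are $z_\lambda^{(\ell)}$ and $z_{2\lambda}^{(\ell)}-z_\lambda^{(\ell)}$.

By Lemma E.2(a), the difference satisfies the hypothesis of Lemma E.3 with $\mu=\ell-1$ and $B=\lambda^{-s}$. This proves (13) in layer $\ell$. The same two lemmas, with $\lambda=B=1$ and $\mu=\ell$, give $[z^{(\ell)}_\lambda]_r\prec1$ for all $r$ when $\lambda=1$.

If $\ell\le L-1$, the exponent in (13) is less than $r-1$. Summing (13) over the $O(\log m)$ dyadic scales below $\lambda$ proves (12) in layer $\ell$. ∎

We now prove the theorem. By the chain rule, each entry of $\nabla^nf$, for $n\le2$, is a sum of $m^{O(1)}$ terms of the following form:

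> (∗) a bounded coefficient times a product of boundedly many factors, each of which is a weight or a value $\sigma^{(j)}(z)$, where $0\le j\le n$ and $z$ is a hidden pre-activation.

The same expansion holds for $f_\lambda$.

**The smoothed network is nearly linear.** By (∗) and Lemma D.1, $\nabla^2f_\lambda$ is tame. Apply Lemmas E.2(c) and E.3 with $\mu=2L$ and $B=m^{-1/2}$. We get

$$
\sup_{\mathsf B(\mathbf w_0,R)}\|\nabla^2f_\lambda\|\prec\lambda^{2L}/\sqrt m.\tag{14}
$$

**The smoothed network is close to $f$.** For a fixed vector $b$ and a fixed symmetric matrix $H$, we have $\mathbb E\langle b,Y\rangle^2=\|b\|^2$ and $\mathbb E(Y^THY)^2\ge\|H\|^2$. Taking $(v,t)=(1,0)$, this shows that

$$
\sup_{\mathsf B(X,R)}\|\nabla^\nu F\|^2\le\mathbb E_Y[F]_\nu^2 .
$$

Thus (13) with $\ell=L$ implies

$$
\sup_{\mathsf B(\mathbf w_0,R)}\|\nabla^\nu(f_{2\lambda}-f_\lambda)\|\prec\lambda^{-\delta}.\tag{15}
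$$

A crude estimate handles the finest scales. For $j\le\nu$, the function $\sigma^{(j)}$ is Lipschitz and lies within $C/\Lambda$ of $\sigma_\Lambda^{(j)}$. The triangle inequality, applied layer by layer, gives $[z-z_\Lambda]_0\prec m^{O(1)}/\Lambda$. Then (∗) gives

$$
\sup_{\mathsf B(\mathbf w_0,R)}\|\nabla^\nu(f-f_\Lambda)\|\prec m^{C_1}/\Lambda,
$$

with $C_1$ independent of $\Lambda$. Take $\Lambda$ to be a power of two of order $m^{C_1+\delta+1}$, and sum (15) over the scales from $\lambda$ to $\Lambda$. For $\lambda\le m$ we obtain

$$
\sup_{\mathsf B(\mathbf w_0,R)}\|\nabla^\nu(f-f_\lambda)\|\prec\lambda^{-\delta}.\tag{16}
$$

**Conclusion.** By Lemma E.2(a) and (b), the values and gradients of $f$ and $f_\lambda$ at $\mathbf w_0$ differ by $\prec\lambda^{1-s}\le\lambda^{-\delta}$. Together with (14), (16) and Taylor's formula, this gives

$$
\mathcal E_\nu(R)\prec\lambda^{-\delta}+\lambda^{2L}/\sqrt m .
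$$

Choose $\lambda$ of order $m^{1/(2(\delta+2L))}$, and apply Markov's inequality with a sufficiently high moment. ∎

## E Useful lemmas and their proofs

**Lemma E.1 (Oscillating shifts are cheap).** Let $T$ be as in Appendix B, with $\xi\ge1$, $0\le a_\ell\le a$ and $a^2m\le K$. There is a coupling of standard Gaussian vectors $\mathbf w,\mathbf w_0$ such that

$$
\|T(\mathbf w)-\mathbf w_0\|_2\le C\big(a\sqrt m/\xi+a^2m/\sqrt K\big).
$$

*Proof.* Put $\psi(u)=\sin(\xi u+\varphi)/\xi$, and consider the planar flow

$$
\dot u=v\,\psi(u),\qquad\dot v=\psi'(u)-u\,\psi(u).
$$

The vector field is smooth and of linear growth, so the flow exists for all time. Let $\phi$ be the standard Gaussian density on $\mathbb R^2$. The field multiplied by $\phi$ equals $(-\partial_v(\phi\psi),\partial_u(\phi\psi))$, which is divergence free. Hence the flow preserves Gaussian measure.

Up to time $\theta\le1$, the trajectory from $(u,v)$ has norm at most $W=C(1+|u|+|v|)$. Therefore $|u_t-u|\le W\theta/\xi$. Since $|\psi''|\le\xi$, we also have $|\psi'(u_t)-\psi'(u)|\le W\theta$. It follows that

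$$
\big\|(u_\theta,v_\theta)-\big(u,\ v+\theta\cos(\xi u+\varphi)\big)\big\|\le 2W(\theta/\xi+\theta^2).\tag{17}
$$

Let $v_{\ell,j}=(m\,m_\ell)^{-1/2}\sum_{c,c'}w^{(\ell)}_{c,c',j}$. The $kK$ pairs $(u_{1,\ell,j},v_{\ell,j})$ form part of an orthonormal coordinate system. In this system, $T$ adds $\theta_\ell\chi_{\ell,j}$ to $v_{\ell,j}$, where $\theta_\ell=a_\ell\sqrt{m_\ell/K}\le1$, and changes nothing else.

Define $\mathbf w_0$ by running the flow on each pair for time $\theta_\ell$, keeping the other coordinates fixed. Then $\mathbf w_0$ is standard Gaussian. Summing the expected squares of (17) over the pairs proves the lemma. ∎

**Lemma E.2 (Bounds at a Gaussian point).** Let $\sigma\in\mathcal C^s$ with $s>2$. Evaluate a polynomial family at the weights $vX$, with $v$ in a bounded set. For $\lambda\ge1$ and $p\ge2$, the following hold with $C$ independent of $p$ and $\lambda$.

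- (a) $\|z^{(\ell)}_\lambda\|_p\le Cp^{\ell/2}$ and $\|z^{(\ell)}-z^{(\ell)}_\lambda\|_p\le Cp^{(\ell-1)/2}\lambda^{-s}$.
- (b) $\|\nabla f\|_p\le C_p$ and $\|\nabla f-\nabla f_\lambda\|_p\le C_p\lambda^{1-s}$.
- (c) If $p\ge2+\log m$, then $\|\nabla^2f_\lambda\|_p\le Cp^L/\sqrt m$. The same bound holds for $\nabla^2f$.

*Proof.* (a) We have $z^{(1)}=z^{(1)}_\lambda$. By (1) and (2), $|h_\lambda|\le C(1+|z_\lambda|)$ and $|h-h_\lambda|\le C|z-z_\lambda|+C\lambda^{-s}$. Apply (3) once per layer.

(b) Write a pre-activation as $n^{-1/2}\sum_uw_u\sigma(z_u)$. Its gradient has two blocks, $n^{-1/2}(\sigma(z_u))_u$ and $n^{-1/2}\sum_uw_u\sigma'(z_u)\nabla z_u$. Also $|\sigma'(z)-\sigma'_\lambda(z_\lambda)|\le C|z-z_\lambda|+C\lambda^{1-s}$. Both claims follow by induction on the layer from (a), (3) and Hölder's inequality.

(c) We adapt the matrix Gaussian series argument of [15]. It uses only bounds on the first two derivatives of the activation. These are uniform in $\lambda$, so we omit that subscript. Since $p\ge\log m$, a maximum over $m^{O(1)}$ variables costs only a constant factor in $L^p$.

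We use two standard facts. First, if $W$ is a standard Gaussian matrix with at most $m$ rows and $G$ is fixed, then Chevet's inequality [6] and Gaussian concentration [14] give

$$
\|WG\|_p\le C\big(\|G\|_F+(\sqrt m+\sqrt p)\|G\|\big).\tag{18}
$$

Second, let $B_u$ be fixed symmetric $n\times n$ matrices and $\varsigma^2=\|\sum_uB_u^2\|$. By [12, Theorem 4.1.1], $\mathbb P(\|\sum_ug_uB_u\|\ge t)\le2ne^{-t^2/(2\varsigma^2)}$. Hence

$$
\Big\|\sum_ug_uB_u\Big\|_p\le C\varsigma\sqrt{p+\log n}.\tag{19}
$$

Let $\mathcal J_\ell$ be the maximum over $\alpha$ of the norm of the Jacobian of $(z^{(\ell)}_{c,\alpha})_c$. Let $\mathcal H_\ell=\max_{c,\alpha}\|\nabla^2z^{(\ell)}_{c,\alpha}\|$. Then $\mathcal J_1\le C$ and $\mathcal H_1=0$.

Fix $\alpha\in\mathcal P_\ell$. Let $G$ be $(mK_\ell)^{-1/2}$ times the Jacobian of the activations in its window. Grouping the rows of $G$ by position gives

$$
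\|G\|\le C\mathcal J_{\ell-1}/\sqrt m,\qquad\|G\|_F\le C\mathcal J_{\ell-1}.
$$

The Jacobian of $(z^{(\ell)}_{c,\alpha})_c$ with respect to the weights of layer $\ell$ has norm at most $\max|h^{(\ell-1)}|$. With respect to the earlier weights it equals $vWG$. By (a) and (18), induction gives $\|\mathcal J_\ell\|_p\le Cp^{(\ell-1)/2}$.

The Hessian of $z^{(\ell)}_{c,\alpha}$ consists of the off-diagonal blocks $G$ and $G^T$, together with the block

$$
\frac1{\sqrt{mK_\ell}}\sum_uw_u\sigma'(z_u)\nabla^2z_u+\frac1{\sqrt{mK_\ell}}\sum_uw_u\sigma''(z_u)\nabla z_u\nabla z_u^T,
$$

where $u$ ranges over the neurons in the window. Given the earlier layers, these are two Gaussian series. The first has $\varsigma\le C\mathcal H_{\ell-1}$. Grouping by position again, the second has $\varsigma\le C\mathcal J_{\ell-1}^2/\sqrt m$. By (19),

$$
\|\mathcal H_\ell\|_p\le C\sqrt p\,\Big(\|\mathcal H_{\ell-1}\|_p+\frac{1+\|\mathcal J_{\ell-1}\|_{2p}^2}{\sqrt m}\Big).
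$$

Induction gives $\|\mathcal H_\ell\|_p\le Cp^\ell/\sqrt m$. ∎

**Lemma E.3 (From a Gaussian point to the ball).** Let $F$ be tame, $\mu\ge0$ and $B\ge m^{-O(1)}$. Suppose that, uniformly for $v$ in each bounded set,

$$
\|F(vX)\|_p\le Cp^{\mu/2}B\qquad\text{for all }p\ge2+\log m .
$$

Then $[F]_n\prec\lambda^{\mu+n}B$ for every $n\ge0$.

*Proof.* Fix $\varepsilon>0$ and $p_0\ge2$, and let $\eta=m^{-\varepsilon}/\lambda$. Tameness gives $\eta^r[F]_r\prec m^{C_0-r\varepsilon}$. Choose a constant $r>n$ so large that

$$
\eta^r[F]_r\prec B.\tag{20}
$$

We first bound $[F]_0$. Since $vX+tY$ has the law of $\sqrt{v^2+t^2}\,X$, we may take $t=0$. The integral formula for an $r$-th difference gives, for every $\mathbf w$,

$$
\|F(\mathbf w)\|\le2^r\sum_{j=1}^r\mathbb E_Y\|F(\mathbf w+j\eta Y)\|+\int_{[0,\eta]^r}\mathbb E_Y\Big\|\partial_t^rF(\mathbf w+tY)\big|_{t=t_1+\dots+t_r}\Big\|\,dt_1\cdots dt_r .
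$$

Put $\mathbf w=vX+\Delta$. By (20), the supremum of the integral over $\|\Delta\|\le R$ is $\prec B$.

For the other terms, let $p=p_0+\log m+R^2/\eta^2$. The density of $Y+\Delta/(j\eta)$ with respect to the law of $Y$ has $L^{p/(p-1)}$ norm

$$
\exp\Big(\frac{\|\Delta\|^2}{2(p-1)j^2\eta^2}\Big)\le e^{1/2}.
$$

Hölder's inequality therefore gives, simultaneously for all $\|\Delta\|\le R$,

$$
\mathbb E_Y\|F(vX+\Delta+j\eta Y)\|\le e^{1/2}\big(\mathbb E_Y\|F(vX+j\eta Y)\|^p\big)^{1/p}.
$$

The right side does not involve $\Delta$. By hypothesis, its $L^{p_0}$ norm is at most $Cp^{\mu/2}B\le Cm^{\mu\varepsilon}\lambda^\mu B$. As $\varepsilon$ and $p_0$ were arbitrary, $[F]_0\prec\lambda^\mu B$.

For $n\ge1$, let $\Phi(t)=F(vX+tY+\Delta)$. Write Taylor's formula at the points $t+j\eta$, $0\le j<r$, and invert the resulting Vandermonde system. This gives

$$
\|\Phi^{(n)}(t)\|\le C_r\eta^{-n}\Big(\max_{0\le j<r}\|\Phi(t+j\eta)\|+\eta^{r-1}\int_t^{t+r\eta}\|\Phi^{(r)}(t')\|\,dt'\Big).
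$$

Take the supremum over $\Delta$, and use (20) and the bound on $[F]_0$. We obtain $[F]_n\prec m^{n\varepsilon}\lambda^{\mu+n}B$ for every $\varepsilon>0$, which proves the lemma. ∎
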